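\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\pheading}[1]{\par\medskip\noindent\textbf{#1}\enspace\ignorespaces}
\newcommand{\CRF}{C_{\mathrm{RF}}}
\newcommand{\sharpP}{\mathsf{\#P}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\PP}{\mathrm{PP}}
\newcommand{\SPP}{\mathrm{SPP}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\loc}{loc}
\DeclareMathOperator{\val}{val}

\title{A Simpler Proof of the Conditional Lower Bounds\\ for Reads-From Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimal model checker visits one execution from each equivalence class of a
concurrent program, so the number of classes measures the size of its task.
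Zhang, Majumdar, Mathur, and Ong recently studied this number for reads-from
(RF) equivalence under sequential consistency. For bounded programs whose
thread count is part of the input, they proved that RF counting is outside
$\sharpP$ unless $\NP\subseteq\SPP$, and that it has no polynomial-time
unbiased estimator unless $\PP^{\NP}=\PP$. Their proofs rely on noncircular
formulas, a polygraph reduction, a serialization gadget, and a lowness
criterion for $\PP$.

We prove both theorems using only the NP-completeness of 3-SAT. Our reduction
lets three writes race on a location for each clause, and the winner selects a
true literal. Soundness is a chain of four reads, and completeness is one fixed
schedule of four rounds. Under the same assumptions, the proof gives both lower
bounds for loop-free programs with four data values and at most four
shared-memory accesses per thread.
\end{abstract}

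\section{Introduction}
\label{sec:introduction}

A concurrent program usually has far too many interleavings to examine one at a
time. Dynamic partial-order reduction~\cite{flanagan2005} therefore explores
them up to an equivalence. The classical choice, Mazurkiewicz equivalence,
remembers the source of each read and the order of the writes to each location.
Reads-from (RF) equivalence forgets the order of the
writes~\cite{dcpor2018,rfsc2019}. To predict how much this saves on a
particular program, one would like to solve the following problem.

\begin{problem}[RF counting]
\label{prob:rf}
The input is a bounded program $P$ under sequential consistency (SC). The
output is the number $\CRF(P)$ of classes into which RF equivalence divides the
maximal executions of $P$.
\end{problem}

\pheading{The known lower bounds.}
Mazurkiewicz counting is $\sharpP$-complete and has a polynomial-time unbiased
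estimator~\cite{pldi26}. Zhang, Majumdar, Mathur, and Ong~\cite{zhang2026}
showed that RF counting behaves differently when the number of threads is part
of the input. Their central theorem places it outside $\sharpP$ unless
$\NP\subseteq\SPP$~\cite[Theorem~6]{zhang2026}. They also rule out a
polynomial-time unbiased estimator unless
$\PP^{\NP}=\PP$~\cite[Theorem~7]{zhang2026}.

Both results come from two programs whose RF counts differ by one if a given
formula is satisfiable, and are equal otherwise. To build them, Zhang et al.\
put the formula into Papadimitriou's noncircular form, apply his polygraph
gadgets~\cite{papadimitriou1979}, and make the resulting blocks atomic with a
gadget of Gibbons and Korach~\cite{gibbons1997}. The fact that a satisfying
assignment yields a schedule is imported from Papadimitriou's proof. The
estimation bound also imports a theorem of Fenner~\cite{fenner2003}.
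\emph{How much of this machinery is needed?}

\pheading{A direct proof.}
We keep their plan of expressing satisfiability as a difference of two counts,
and carry it out with three elementary observations.
\begin{enumerate}
\item Adding one read of a flag splits in two exactly those classes that set
the flag. It therefore suffices to build a program that sets a flag in one
class if the formula is satisfiable, and in none otherwise.
\item Among three writes to a location, one comes first. This gives the
three-way choice that a clause requires, and six pairs of reads check that the
chosen literal is true. The construction applies to any 3-CNF formula, needs no
atomic blocks, and has an explicit schedule.
\item Independent unbiased estimates can be multiplied. A $\PP$ machine can
thus guess its oracle answers and let the wrong guesses cancel in expectation.
\end{enumerate}
The first two observations prove the separation from $\sharpP$, and the third
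extends it to estimation. The only outside result used in these proofs is the
NP-completeness of 3-SAT. The first observation also gives a reduction from
$\#\mathrm{SAT}$ in a few lines, which recovers the remaining theorem of Zhang
et al., that RF counting is $\sharpP$-hard~\cite[Theorem~4]{zhang2026}. We do
not revisit their sampling algorithm or their results on the ratio of the two
counts.

\pheading{Organization.}
Section~\ref{sec:preliminaries} fixes the model.
Section~\ref{sec:complexity} gives the construction and states the results, and
Section~\ref{sec:related} compares them with earlier work. The appendices
contain the proofs.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Programs and RF Equivalence}

We use the model of~\cite{zhang2026}. A program has finitely many deterministic
threads, which read and write shared locations. Every location has an
initialization write that supplies its initial value. An SC execution is an
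interleaving of the threads. The \emph{source} of a read is the latest earlier
write to its location, and the read returns the value of that write. An
execution is \emph{maximal} if no thread can take another step. Programs are
\emph{bounded}: execution length, value size, and the cost of a step are
polynomial in the size of the program. All programs constructed below are
loop-free and nonblocking, so a maximal execution runs each of their threads to
the end.

An event records its thread, its position in that thread, and its operation,
location, and value. The \emph{RF graph} of an execution consists of its events
and the source of each read. Two executions are RF-equivalent if they have the
same RF graph. Throughout, an \emph{RF class} is a class of maximal executions.

\subsection{Counting and Estimation}

A function is in $\sharpP$ if it counts the accepting paths of a
nondeterministic polynomial-time machine. A language is in $\SPP$ if its
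characteristic function is a difference of two $\sharpP$ functions. It is in
$\PP$ if it is the set of inputs that some probabilistic polynomial-time
machine accepts with probability above $1/2$.

A \emph{polynomial-time unbiased estimator} for a function $g$ is an algorithm
$A$ with $\E[A(x)]=g(x)$ for all $x$. It uses fair coins and no oracle, halts
in polynomial time for every outcome of the coins, and outputs a possibly
negative rational number as a binary numerator and denominator.

A 3-CNF formula is a nonempty list of clauses, each with three literals that
need not be distinct. Let $\chi(\varphi)=1$ if $\varphi$ is a satisfiable 3-CNF
formula, and let $\chi(\varphi)=0$ otherwise. Every language in $\NP$ has a
polynomial-time many-one reduction to the satisfiability of such
formulas~\cite{cook1971,karp1972}. For Theorem~\ref{thm:hard}, we use that
counting the satisfying assignments of a formula, $\#\mathrm{SAT}$, is
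$\sharpP$-hard~\cite{valiant1979}.

\section{From Satisfiability to RF Counting}
\label{sec:complexity}

\pheading{One extra read.}
Suppose that $P$ has a designated location $f$, its \emph{output flag}, to
which the threads write at most once in any execution. Call a maximal
execution, and its RF class, \emph{successful} if it contains such a write. Let
$P^{+}$ be $P$ with one more thread, which reads $f$ and stops.

\begin{proposition}[Appendix~\ref{app:read}]
\label{prop:read}
The number of successful RF classes of $P$ is $\CRF(P^{+})-\CRF(P)$.
\end{proposition}

\pheading{Hardness of exact counting.}
A thread can obtain an assignment from racing reads and set the output flag if
the assignment satisfies a formula. This gives one successful class for each
satisfying assignment, and hence Theorem~4 of~\cite{zhang2026}.

\begin{theorem}[Appendix~\ref{app:hard}]
\label{thm:hard}
RF counting for bounded deterministic SC read/write programs is $\sharpP$-hard
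under polynomial-time Turing reductions.
\end{theorem}

\pheading{Hiding the assignment.}
To go beyond $\sharpP$, we want all satisfying assignments to give the
\emph{same} class. We therefore store the assignment in the order of the
writes, which the RF graph does not record.

Let $\varphi$ be a 3-CNF formula. The program $P_\varphi$ has a location $x_v$
for each variable $v$ and a location $x_C$ for each clause $C$. A \emph{token}
is one of the following location--value pairs $p=(\loc(p),\val(p))$:
\begin{itemize}
\item $(x_v,1)$ and $(x_v,2)$, which we identify with the literals $v$ and
$\neg v$;
\item $(x_C,1)$, $(x_C,2)$, and $(x_C,3)$, which we call $C_0$, $C_1$, and
$C_2$.
\end{itemize}
Each token is written by a thread of its own. A \emph{test} $(p,q)$ is a thread
that tries to read the token $p$ and then the token $q$. A clause
$C=\ell_0\lor\ell_1\lor\ell_2$ contributes the six tests
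\begin{equation}
\label{eq:tests}
  (\neg\ell_i,\;C_i)
  \qquad\text{and}\qquad
  (C_{i-1},\;\ell_i),
  \qquad i\in\mathbb{Z}/3\mathbb{Z}.
\end{equation}
Together, the two tests with index $i$ say that if $C_i$ is written before
$C_{i-1}$, then $\neg\ell_i$ is written before $\ell_i$.

List the tests of all clauses as $(p_1,q_1),\ldots,(p_k,q_k)$. They report
their success along a chain of flags $f_0,\ldots,f_k$, and $f_k$ is the output
flag. Figure~\ref{fig:program} shows the whole program, which can be built from
$\varphi$ in polynomial time.

\begin{figure}[ht]
\centering
\begin{tabular}{@{}ll@{}}
\toprule
Initially: & $f_0=1$, and every other location is $0$\\
\midrule
Writer of token $p$: & $\mathtt{write}(\loc(p),\val(p))$\\
\midrule
Test $j\in\{1,\ldots,k\}$: & $a\gets\mathtt{read}(\loc(p_j))$\\
 & $b\gets\mathtt{read}(\loc(q_j))$\\
 & $c\gets\mathtt{read}(f_{j-1})$\\
 & \texttt{if} $(a,b,c)=(\val(p_j),\val(q_j),1)$ \texttt{then}
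   $\mathtt{write}(f_j,1)$\\
\bottomrule
\end{tabular}
\caption{The program $P_\varphi$. The variables $a$, $b$, and $c$ are local.}
\label{fig:program}
\end{figure}

\begin{proposition}[Appendix~\ref{app:gadget}]
\label{prop:gadget}
The program $P_\varphi$ has exactly one successful RF class if $\varphi$ is
satisfiable, and none otherwise.
\end{proposition}

\pheading{Separation from $\sharpP$.}
Propositions~\ref{prop:read} and~\ref{prop:gadget} combine to give
\begin{equation}
\label{eq:gap}
  \CRF(P_\varphi^{+})-\CRF(P_\varphi)=\chi(\varphi).
\end{equation}
Call a program \emph{shallow} if it is loop-free, its values lie in
$\{0,1,2,3\}$, and each thread makes at most four shared-memory accesses. The
numbers of threads and locations are unrestricted. Both programs
in~\eqref{eq:gap} are shallow, so we obtain Theorem~6 of~\cite{zhang2026} in a
slightly stronger form.

\begin{theorem}[Appendix~\ref{app:main}]
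\label{thm:main}
Unless $\NP\subseteq\SPP$, RF counting for bounded deterministic SC read/write
programs is not in $\sharpP$. This holds even for shallow programs.
\end{theorem}

\pheading{The barrier to unbiased estimation.}
By~\eqref{eq:gap}, an unbiased estimator for $\CRF$ yields one for $\chi$. We
show directly that the latter can replace the oracle of a $\PP^{\NP}$ machine.
This gives Theorem~7 of~\cite{zhang2026}, with the same strengthening.

\begin{theorem}[Appendix~\ref{app:estimator}]
\label{thm:estimator}
Unless $\PP^{\NP}=\PP$, RF counting for bounded deterministic SC read/write
programs has no polynomial-time unbiased estimator. This holds even for shallow
programs.
\end{theorem}

\section{Related Work}
\label{sec:related}

\pheading{Counting execution classes.}
Apart from the restriction to shallow programs, Theorems~\ref{thm:hard},
\ref{thm:main}, and~\ref{thm:estimator} are due to Zhang et
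al.~\cite{zhang2026}. We also take from them the idea of certifying prescribed
reads with flags and splitting the unique successful class with an auxiliary
read. They do this with a checker thread and an additional writer; the flag
chain and Proposition~\ref{prop:read} shorten that step. Our proof of
Theorem~\ref{thm:hard} chooses an assignment by races, as
in~\cite{pldi26} and~\cite[Appendix~B]{zhang2026}.

\pheading{Testing sequential consistency.}
Proposition~\ref{prop:gadget} contains a proof that it is NP-hard to decide
whether an RF graph is realizable under SC. Gibbons and
Korach~\cite{gibbons1997} established this fact, building on Papadimitriou's
work on serializability~\cite{papadimitriou1979}.

The closest reduction we know is that of Chini and
Saivasan~\cite[Section~5]{chini2020}, who start from 3-SAT to obtain a
conditional time lower bound for consistency checking. It already uses two
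competing writers per variable, values that identify their writes, and cycles
of reads to exclude false clauses. It passes truth values from variables to
clauses through a layer of literal locations, filled by further threads whose
writes are guarded by reads. The three-way race on $x_C$ lets us omit this
layer. Apart from the flags, all our writes are in one-instruction threads, and
all constraints are pairs of reads. Each pair of tests in~\eqref{eq:tests} is a
variant of the familiar IRIW litmus test~\cite{boehm2008}, in which two readers
must agree on the order of two writes.

\pheading{Lowness for $\PP$.}
Zhang et al.\ convert an estimator for $\chi$ into a difference of $\sharpP$
functions, following de Campos et al.~\cite{decampos2020}, and then apply
Fenner's criterion~\cite{fenner2003}. We instead adapt the standard proof that
$\SPP$ is low for $\PP$~\cite{fenner1994}, which guesses oracle answers and
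cancels wrong guesses by multiplication. Unbiasedness makes this cancellation
exact in expectation, so we round only once, at the end, and need no error
amplification.

\section{Conclusion}

A race among three writes can choose a true literal without revealing the
choice in the RF graph. Together with one extra read, this expresses
satisfiability as a difference of two RF counts. The conditional lower bounds
of Zhang et al.\ on $\sharpP$ membership and unbiased estimation follow, and
they hold for programs with arbitrarily many threads of at most four accesses
each.

\appendix

\section{Proof of Proposition~\ref{prop:read}}
\label{app:read}

\begin{proof}
The maximal executions of $P^{+}$ are those of $P$ with the new read inserted
at any position. The insertion changes no other event or source. An RF class of
$P^{+}$ is therefore specified by an RF class of $P$ and a source for the new
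read. In every class, that source can be the initialization of $f$: insert the
read first. A successful class offers exactly one other source, obtained by
inserting the read last. An unsuccessful class offers no other source.
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}
\label{app:hard}

\begin{proof}
Given a formula $\varphi$ with $n$ variables, let $Q$ have locations
$y_1,\ldots,y_n$ and an output flag $f$, all initially $0$. For each $i$, one
thread writes $1$ to $y_i$. A further thread reads $y_1,\ldots,y_n$ and writes
$1$ to $f$ if these bits satisfy $\varphi$. It can read any assignment, since
each writer may run before or after it, and the assignment determines the RF
graph. Thus $Q$ has $2^n$ RF classes, of which $\#\mathrm{SAT}(\varphi)$ are
successful. Proposition~\ref{prop:read} gives
$\#\mathrm{SAT}(\varphi)=\CRF(Q^{+})-2^n$.
\end{proof}

\section{Proof of Proposition~\ref{prop:gadget}}
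\label{app:gadget}

\begin{proof}
We show that there is at most one successful class, and then that one exists
exactly when $\varphi$ is satisfiable.

\pheading{Uniqueness.}
A test $j>1$ writes its flag only if test $j-1$ has done so. In a successful
execution, every test $j$ therefore reads $p_j$, reads $q_j$, reads $1$ from
$f_{j-1}$, and writes $f_j$. This fixes all events. No location receives the
same value twice, counting initialization, so the events also fix the source of
every read. All successful executions thus have the same RF graph.

\pheading{Soundness.}
Take a successful execution, and let $<$ be the order of its events. Each token
is written exactly once. Define an assignment by making a literal $\ell$ true
if it is written after $\neg\ell$.

Consider a clause $C=\ell_0\lor\ell_1\lor\ell_2$, and let $C_i$ be the first of
$C_0,C_1,C_2$ to be written. Name the four token reads of the tests
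$(\neg\ell_i,C_i)$ and $(C_{i-1},\ell_i)$ by the tokens they return. Then
\[
  \mathsf R(\neg\ell_i)\;<\;\mathsf R(C_i)\;<\;\mathsf R(C_{i-1})\;<\;\mathsf R(\ell_i).
\]
The outer inequalities are program order. The middle one holds because $x_C$
holds $C_i$ before it holds $C_{i-1}$, and never afterwards. So the location of
$\ell_i$ holds $\neg\ell_i$ at one time and $\ell_i$ at a later time. Hence
$\ell_i$ is true, and $C$ is satisfied.

\pheading{Completeness.}
Take a satisfying assignment. The tests~\eqref{eq:tests} are invariant under
rotating the indices of the $\ell_i$ and the $C_i$ together, so we may assume
that $\ell_0$ is true in every clause. Run the writers in four rounds, treating
all variables and clauses at once:
\[
\begin{array}{clcc}
\toprule
\text{round} & \text{tokens written} & x_v\text{ then holds} & x_C\text{ then holds}\\
\midrule
1 & \text{all false literals and all }C_0 & \text{its false literal} & C_0\\
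2 & \text{all }C_1                        & \text{its false literal} & C_1\\
3 & \text{all true literals}              & \text{its true literal}  & C_1\\
4 & \text{all }C_2                        & \text{its true literal}  & C_2\\
\bottomrule
\end{array}
\]
Any literal can be read just after round $2$ or just after round $3$; write $*$
for whichever applies. Place the two token reads of each test just after the
following rounds:
\[
\begin{array}{lcccccc}
\toprule
\text{test} & (\neg\ell_0,C_0) & (C_0,\ell_1) & (\neg\ell_1,C_1)
            & (C_1,\ell_2) & (\neg\ell_2,C_2) & (C_2,\ell_0)\\
\midrule
\text{first read}  & 1 & 1 & * & 2 & * & 4\\
\text{second read} & 1 & * & 3 & * & 4 & 4\\
\bottomrule
\end{array}
\]
Every read returns its token; the first and last tests use that $\ell_0$ is
true. Since $*\in\{2,3\}$, the first entry in each column is at most the
second, so the reads can be performed in program order. Finally, finish tests
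$1,\ldots,k$ in this order. Each finds the previous flag equal to $1$ and sets
its own. The resulting execution is maximal and successful.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Suppose that a $\sharpP$ function agrees with $\CRF$ on shallow programs. Let
$L\in\NP$, and let $x\mapsto\varphi(x)$ be a polynomial-time reduction from $L$
to 3-SAT. The functions $x\mapsto\CRF(P^{+}_{\varphi(x)})$ and
$x\mapsto\CRF(P_{\varphi(x)})$ are in $\sharpP$, because both programs are
shallow and can be built in polynomial time. By~\eqref{eq:gap}, their
difference is the characteristic function of $L$. Hence $L\in\SPP$.
\end{proof}

\section{Proof of Theorem~\ref{thm:estimator}}
\label{app:estimator}

\begin{proof}
Suppose that $A$ is a polynomial-time unbiased estimator for $\CRF$ on shallow
programs. Set $Z(\varphi)=A(P_\varphi^{+})-A(P_\varphi)$, and let $Z$ return
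$0$ on strings that are not 3-CNF formulas. By~\eqref{eq:gap}, $Z$ is a
polynomial-time unbiased estimator for $\chi$.

Let $L\in\PP^{\NP}$ be recognized by a machine $M$ with oracle $\chi$. We must
show that $L\in\PP$. By clocking and padding $M$, we may assume that on input
$x$, whatever answers it receives, it halts in polynomial time, tosses exactly
$r$ coins, and asks exactly $t$ queries, where $r$ and $t$ are polynomials in
$|x|$. Let $\Delta$ be the number of accepting coin sequences minus the number
of rejecting ones under the true oracle. Then $\Delta\ge1$ if $x\in L$, and
$\Delta\le0$ otherwise.

\pheading{Removing the oracle.}
Simulate $M$, answering its queries $\varphi_1,\ldots,\varphi_t$ with fresh
fair bits $a_1,\ldots,a_t$. Let $s=1$ if the simulation accepts and $s=-1$
otherwise. Using an independent run of $Z$ for each query, compute
\[
  Y_i=\begin{cases}
        Z(\varphi_i)   & \text{if } a_i=1,\\
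        1-Z(\varphi_i) & \text{if } a_i=0,
      \end{cases}
  \qquad\qquad
  W=2^{r+t}\,s\prod_{i=1}^{t}Y_i .
\]
Condition on the coins of $M$ and on the guesses. The $Y_i$ are then
independent, and $Y_i$ has mean $1$ if $a_i=\chi(\varphi_i)$ and mean $0$
otherwise. Their product thus has mean $1$ if all guesses are right, and mean
$0$ otherwise. For each coin sequence, exactly one sequence of guesses is
entirely right, and this pair has probability $2^{-r-t}$. Therefore
$\E[W]=\Delta$.

\pheading{Testing the sign.}
Let $V=\lfloor W\rfloor$. Then $\Delta-1<\E[V]\le\Delta$, so $\E[V]>0$ exactly
when $x\in L$. The integer $V$ is computed in polynomial time, so
$|V|\le B=2^{d(|x|)}$ for a fixed polynomial $d$. Draw $U$ uniformly from
$\{-B+1,\ldots,B\}$ and accept if $U\le V$. This machine uses no oracle and
accepts with probability
\[
  \E\!\left[\frac{B+V}{2B}\right]=\frac12+\frac{\E[V]}{2B},
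\]
which exceeds $1/2$ exactly when $x\in L$. Hence $L\in\PP$.
\end{proof}

\end{document}
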